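# The lifetime of cooperation under social exclusion

Claude

*Autonomous unpublished manuscript*

**Summary:** Cooperators who exclude freeriders can be displaced by cooperators who do not, because the two earn the same when there is nobody to exclude. Sasaki and Uchida found that mutant freeriders can prevent this erosion. We ask how many are needed and how long the protection lasts. We consider a large well-mixed population of $M$ players, with linear pairwise imitation and small mutation rates of order $\mu$. For perfect exclusion with cost below an explicit threshold, we prove that the mean time until all defect is $\mu^{-1}\exp[(I+o(1))M\sqrt\mu]$ as $M\sqrt\mu\to\infty$, where $I>0$ is an explicit integral. The time is of order $1/\mu$ when $M\sqrt\mu$ is bounded. Protection thus begins at one mutant per $M$ generations. With one mutant per generation, such exclusion lasts for a time exponential in $\sqrt M$, whereas costly punishment lasts for at most a power of $M$. The law extends to imperfect exclusion as long as excluders dominate defectors. In that range, less reliable exclusion has the larger exponent.

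## 1. Introduction

A sanction that succeeds in removing freeriders also removes the occasions for its own use. Contributors who sanction then earn the same as contributors who do not, the "second-order freeriders", and chance can replace the former by the latter. In public good games, this appears as a line of equilibria, of which only a part resists defectors [1,2].

Sasaki and Uchida [1] showed that social exclusion and costly punishment respond differently when defectors are introduced on this line. Punishers lose ground at every encounter. Excluders can gain, so that a limited number of freeriders maintains what those authors call the social immune system. Their evidence is a deterministic analysis supported by simulations. In a finite population with recurrent mutation, however, cooperation must eventually collapse. How rare can freeriders be before their protective effect is lost? And how does the time to collapse depend on their supply?

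Finite-population studies of exclusion [3–5] have used the limit of vanishing mutation [6,7], or numerical work at fixed population size. In that limit, cooperators and excluders replace each other before any defector appears, so the protective effect is absent. Lattice simulations show that mutant defectors can also help punishers [8]. We know of no earlier law for the lifetime of cooperation in the model of [1].

A first guess is that protection needs about one mutant per generation. Where defectors cannot invade, their frequency is of the order of the mutation rate $\mu$. They then exert selection of order $\mu$, which overcomes drift in a population of size $M$ only if $M\mu\gtrsim1$. We show that the threshold is instead $M^2\mu\approx1$. The protection comes from the part of the line where defectors *can* invade, because an outbreak there restores the excluders.

This mechanism has precedents. Masel, King and Maughan [9] studied traits that decay between rare environmental challenges. Diffusion with stochastic resetting has passage times exponential in the square root of the resetting rate [10], and Pinsky [11] treated rates that depend on position. The combination $M\sqrt\mu$ also governs the crossing of fitness plateaus [12]. In [9–11], the challenges or resets are prescribed from outside. Here they are outbreaks of a third strategy, which can fail, overlap or take over. Our main contribution is the exact exponent of the lifetime for the full three-strategy process, uniformly over all small mutation rates.

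## 2. Game-theoretical model and analysis

We use the public good game of [1], with group size $n\ge2$, contribution $c>0$ and multiplication factor $1<r<n$. The net cost of contributing is $\sigma=c(1-r/n)$. The population has $X$ cooperators (C), $Y$ defectors (D) and $Z$ sanctioners (E), with $X+Y+Z=M$ and frequencies $x,y,z$. We write E for both punishers and excluders. The expected payoffs $P_C,P_D,P_E$ are those of [1], with coplayers drawn independently from the current frequencies. They are polynomials in $x,y,z$, and their population average is $\bar P$.

Time is continuous and measured in generations. Each player with strategy $S$ switches to $S'\ne S$ at the rate

$$(\text{frequency of }S')\,\varphi(P_{S'}-P_S)+\mu_{S'}. \tag{2.1}$$

The function $\varphi$ is smooth, positive and strictly increasing on a closed interval containing all payoff differences, and $\varphi(0)=1$. The mutation rates are $\mu_D=\mu$, $\mu_C=\nu_C\mu$ and $\mu_E=\nu_E\mu$, with fixed $0<\nu_C\le1$ and $0\le\nu_E\le1$.

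Our main example is *linear imitation* [13], $\varphi(t)=1+st$, where $s>0$ and $s|P_{S'}-P_S|<1$. Without mutation, its mean dynamics are the replicator system of [1], up to a change of time unit. Unlike the simulation rule in [1], rule (2.1) allows imitation between players with equal payoffs, and hence neutral drift.

The *lifetime* $T$ is the mean time from the state in which all sanction to the first time at which all defect.

Put $\omega(t)=\varphi(t)-\varphi(-t)$. We impose three conditions.

**(C1)** $P_C=P_E$ when $y=0$, and $P_D-P_C=\sigma$ when $z=0$.

**(C2)** On the edge $y=0$, the advantage $G(z):=P_D-P_C$ of a rare defector is positive for $z<z_0$ and negative for $z>z_0$, for some $0<z_0<1$.

By (C1), the identity

$$x\,\omega(P_E-P_C)+y\,\omega(P_E-P_D)=y\,H(y,z) \tag{2.2}$$

defines a continuous function $H$ on the simplex. Imitation changes $z$ at the mean rate $yzH$. For linear imitation, $yH=2s(P_E-\bar P)$.

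**(C3)** For some $0\le z_*<1$, we have $H>0$ whenever $z>z_*$, and $H\le0$ whenever $0<z\le z_*$.

Thus defectors can invade below $z_0$, and their presence raises the frequency of sanctioners above $z_*$. In the branching approximation, a single defector starts an outbreak with probability

$$\lambda(z)=\max\Big\{0,\;1-\frac{\varphi(-G(z))}{\varphi(G(z))}\Big\}.$$

Define

$$I=\int_{z_*}^{1}\sqrt{\frac{\lambda(z)}{z(1-z)}}\;dz. \tag{2.3}$$

Then $I>0$ if and only if $z_*<z_0$.

**Theorem 1.** *Assume (C1)–(C3). For every $\eta>0$ there are $A,M_0,\mu_0>0$ such that, for all $M\ge M_0$ and $0<\mu\le\mu_0$,*

$$\frac1{A\mu}\,e^{(I-\eta)M\sqrt\mu}\;\le\;T\;\le\;\frac A\mu\,e^{(I+\eta)M\sqrt\mu}. \tag{2.4}$$

No relation between $M$ and $\mu$ is required. The proofs are in the electronic supplementary material (ESM).

The exponent has a simple heuristic explanation. To lose its sanctioners, the population must drift from $z_0$ to $z_*$ without an outbreak. The probability $f(z)$ of doing so should satisfy $z(1-z)f''/M=M\mu\lambda f$, whose decaying solution falls by roughly $e^{-IM\sqrt\mu}$ across the interval. The proof must also exclude cheaper routes on which defectors are present.

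**(a)** *Costly punishment*

A punisher pays $\gamma>0$ to fine each defecting coplayer by $\beta$. We assume $\beta>\sigma/(n-1)$, so that punishers resist rare defectors. The payoffs in [1] give $P_D-P_C=\sigma-\beta(n-1)z$ and $P_C-P_E=\gamma(n-1)y$. For linear imitation, therefore,

$$H=2s\big[(n-1)(\beta+\gamma)z-\sigma-(n-1)\gamma\big].$$

Conditions (C1)–(C3) hold, with

$$z_0=\frac{\sigma}{(n-1)\beta}\;<\;z_*=\frac{\sigma+(n-1)\gamma}{(n-1)(\beta+\gamma)}\;<\;1.$$

Hence $I=0$. A sharper bound is available in this case.

**Theorem 2.** *For costly punishment with $\beta>\sigma/(n-1)$ and linear imitation, there is a constant $A$ such that, for large $M$ and small $\mu$,*

$$T\le A\,(\mu^{-1}+M\log M)\,e^{AM\mu\log(1/\mu)}. \tag{2.5}$$

If the number $M\mu$ of mutants per generation is fixed, this bound is a power of $M$.

**(b)** *Social exclusion*

An excluder pays $\bar\gamma>0$ per defecting coplayer and removes each one independently with probability $\bar\beta$. The pot is shared among those who remain. Let

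$$G_1(z)=\frac{rc(n-1)}n(1-z)^{n-1}-c(r-1),\qquad \bar z=1-\Big(\frac{n(r-1)}{r(n-1)}\Big)^{1/(n-1)},$$

so that $G_1(\bar z)=0$. For $0\le t\le\bar z$, put $\lambda_1(t)=2sG_1(t)/(1+sG_1(t))$. We say that *excluders dominate defectors* if $P_E>P_D$ on the closed edge $x=0$. For $\bar\beta=1$, this means $\bar\gamma<\bar\gamma_0:=c(r-1)/(n-1)$.

**Theorem 3.** *Let imitation be linear.*

*(i) For perfect exclusion ($\bar\beta=1$) at any cost, (2.4) holds with $z_0=\bar z$ and $z_*=\max\{0,1-\bar\gamma_0/\bar\gamma\}$. The exponent $I$ is positive if and only if $\bar\gamma<\bar\gamma_0/(1-\bar z)$.*

*(ii) For $0<\bar\beta\le1$, if excluders dominate defectors, then (2.4) holds with*

$$I=I(\bar\beta)=\int_0^{\bar z}\sqrt{\frac{\lambda_1(t)}{t(\bar\beta-t)}}\;dt. \tag{2.6}$$

*In this range, $I$ does not depend on $\bar\gamma$, is strictly decreasing in $\bar\beta$ and in $r$, and satisfies $I(\bar\beta)\ge I(1)/\sqrt{\bar\beta}$.*

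For $n\ge3$, the condition in (i) is the condition $z_1>z_0$ of [1], under which rare defectors push the population towards the point $\mathrm K_1$ on the stable segment.

Suppose that $I>0$, and put $N=M\sqrt\mu$. By (2.4), $T/M^2$ lies between constant multiples of $N^{-2}e^{(I-\eta)N}$ and $N^{-2}e^{(I+\eta)N}$. The lifetime is therefore not monotone in the mutation rate:

- For $\mu\le M^{-2}$, it is of order $1/\mu$.
- Its minimum over small $\mu$ is of order $M^2$, attained when $\mu$ is of order $M^{-2}$.
- For $\mu=M^{-a}$ with $0<a<2$, we have $\log T\sim I\,M^{1-a/2}$.

For example, take $n=5$, $r=3$, $c=1$ and $\bar\gamma=0.03$, as in figures 2*b* and 3*a* of [1], and let $s=0.4$. Excluders dominate for both $\bar\beta=1$ and $\bar\beta=1/2$. Quadrature of (2.6) gives $I\approx0.18$ and $I\approx0.25$, respectively.

## 3. Discussion

The protection offered by sufficiently cheap exclusion needs far fewer freeriders than mutation–selection balance suggests. For $\mu=M^{-3/2}$, almost every generation passes without a mutant, yet the lifetime exceeds every power of $M$. The relevant comparison is between the waiting time for an outbreak, $1/(M\mu)$, and the time $M$ needed to drift across the vulnerable interval.

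The integral (2.3) is supported on the unstable segment of the edge. When exclusion is perfect and excluders dominate, changing the cost moves the point $\mathrm K_1$ but leaves the exponent unchanged. What matters is how readily defectors invade while there are still enough excluders to profit from the invasion.

This explains why leniency can help. Less reliable exclusion widens the vulnerable interval and makes outbreaks more likely within it. As long as excluders still dominate defectors, every outbreak works in their favour. Halving $\bar\beta$ within this range multiplies the exponent by at least $\sqrt2$. A less productive public good also raises it. These statements concern the time to complete collapse, not the average payoff before it.

The results are asymptotic, and we have not determined the prefactor of the exponential. They also rely on (C3). For imperfect exclusion without dominance, the sign of $H$ can depend on $y$, and we do not determine the lifetime in that case. Nor do we treat a monitoring cost, which would destroy the neutrality in (C1). We expect that outbreaks can offset such a cost up to order $\sqrt\mu$, but this remains to be proved.

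## Electronic supplementary material (ESM)

### Materials and methods

We first reduce the lifetime to the probability that one excursion destroys the sanctioners. We then bound this probability from both sides by optional stopping. The upper bound uses a perturbed exponential test function, a standard device in large deviations [14].

**Notation:** Let $\mathcal L$ be the generator, and let $\kappa_0\in(0,1]$ be a lower bound for $\varphi$. Positive constants $\kappa$ and $A$ may change from line to line. They never depend on $M$, $\mu$ or the state. We take $M$ large and $\mu\le e^{-2}$, and put

$$\varepsilon=\sqrt\mu,\qquad N=M\varepsilon,\qquad \ell=M\mu\log(1/\mu).$$

Then $\ell/N\to0$ as $\mu\to0$. The total mutation rate is at most $2M\mu$.

Let $u,d$ be the rates at which $Z$ rises and falls, and let $\hat u,\hat d$ be those for $Y$. From (2.1), (2.2) and (C1),

$$u,d\ge\kappa_0Mz(1-z),\qquad |u-d-MyzH|\le2M\mu,\qquad u+d=2Mz(1-z)+O(My+M\mu), \tag{S1}$$

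$$\hat u=M\mu+Y[\varphi(G)+O(y+\mu)],\qquad \hat d=Y[\varphi(-G)+O(y+\mu)]. \tag{S2}$$

Put $\alpha=1-1/\log(1/\mu)\in[1/2,1)$ and $z_k=k/M$ for $0<k<M$. Since $\mu^\alpha=e\mu$ and $\sum_k z_k^{-\alpha}\le M/(1-\alpha)$,

$$\sum_{k=1}^{M-1}\Big(\frac{\mu}{z_k(1-z_k)}\Big)^\alpha\le2e\ell. \tag{S3}$$

Define

$$\rho_k=1+\frac{2\mu}{\kappa_0z_k(1-z_k)},\qquad \Lambda=\prod_{k=1}^{M-1}\rho_k.$$

The inequality $\log(1+t)\le2t^\alpha$ and (S3) give $\Lambda\le e^{A\ell}$. By (S1) and (C3), for $0<Z<M$,

$$d\le\rho_Zu\ \text{ if }z\ge z_*,\qquad u\le\rho_Zd\ \text{ if }z\le z_*. \tag{S4}$$

**Comparison in one dimension:** The inequalities (S4) hold whatever the number of defectors, which gives the following estimates.

**Lemma 1.** *Let $L$ be an integer with $0<L<M$.*

*(a) If $Mz_*\le L\le Z$, the probability that the number of sanctioners reaches $L$ before $M$ is at most $\Lambda(M-Z)/(M-L)$. The probability that it reaches $M$ first is at least $(Z-L)/(\Lambda M)$.*

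*(b) If $Z\le L\le Mz_*$, the probability that it reaches $0$ before $L$ is at least $(L-Z)/(\Lambda L)$.*

*(c) There is a function $F(Z)$ with $\mathcal LF\ge1$ for $0<Z<M$ and $|F(k+1)-F(k)|\le A\Lambda\log M$ for all $k$.*

*Proof.* For (a), let $f(M)=0$ and $f(k-1)-f(k)=w_k$, where $w_M=1$ and $w_k=w_{k+1}/\rho_k$. By (S4), $\mathcal Lf=dw_Z-uw_{Z+1}\le0$ between $L$ and $M$. The probability of reaching $L$ first is thus at most $f(Z)/f(L)$. Both claims follow from $\Lambda^{-1}\le w_k\le1$.

For (b), take $f(L)=0$, $w_L=1$ and $w_k=\rho_kw_{k+1}$. Then $\mathcal Lf\ge0$ and $1\le w_k\le\Lambda$, and the probability is at least $f(Z)/f(0)$.

For (c), let $k_*=\lfloor Mz_*\rfloor$ and $t_k=1/(\kappa_0Mz_k(1-z_k))$. Set $F(k_*)=F(k_*+1)=0$ and

$$F(k+1)-F(k)=\rho_k[F(k)-F(k-1)]+t_k\quad(k_*<k<M),$$
$$F(k-1)-F(k)=\rho_k[F(k)-F(k+1)]+t_k\quad(0<k\le k_*).$$

By (S1) and (S4), $\mathcal LF\ge1$. Each increment is at most $\Lambda\sum_kt_k\le A\Lambda\log M$ in absolute value. ∎

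**Reduction to one excursion:** Let $p$ be the probability that the population, on leaving $Z=M$, reaches $Z=0$ before returning. Lemma 1(a), with $L=\lceil M(1+z_*)/2\rceil$, gives

$$Mp\le A\Lambda. \tag{S5}$$

**Lemma 2.**

$$\frac1{2\mu\,Mp}\;\le\;T\;\le\;Ae^{A\ell}\,\frac{\mu^{-1}+M\log M}{Mp}.$$

*Proof.* Let $T_0$ be the mean time from $Z=M$ to $Z=0$. It equals $1/p$ times the mean duration of a cycle, which consists of a stay at $Z=M$ and a run until $Z\in\{0,M\}$. The stay has mean $1/((1+\nu_C)M\mu)$. Since $T\ge T_0$, the lower bound follows.

By Lemma 1(c), the run has mean at most $A\Lambda(1+Mp)\log M$. From an arbitrary state, $Z$ reaches $\{0,M\}$ in mean time at most $A\Lambda M\log M$. From any state, therefore, it reaches $0$ in mean time at most

$$T_1=\frac{(M\mu)^{-1}+A\Lambda\log M}{p}+A\Lambda M\log M.$$

It remains to pass from $Z=0$ to $Y=M$. Generate all mutations other than C→D by thinning an independent Poisson clock of rate $2M\mu$. Until the clock rings, $Y$ is a birth–death chain with rates

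$$\hat u_Y=M(1-y)(y\varphi(\sigma)+\mu),\qquad \hat d_Y=My(1-y)\varphi(-\sigma)\le\xi\hat u_Y,$$

where $\xi=\varphi(-\sigma)/\varphi(\sigma)<1$. Write the probability of passing from $Y$ to $Y+1$ before the ring as $1/(1+w_Y)$, and put $w_{-1}=0$. Conditioning on the first event gives

$$w_Y=\frac{2M\mu+\hat d_Y\,w_{Y-1}/(1+w_{Y-1})}{\hat u_Y}\le\frac{2M\mu}{\hat u_Y}+\xi w_{Y-1}.$$

Hence $w_Y^\alpha\le(2M\mu/\hat u_Y)^\alpha+\sqrt\xi\,w_{Y-1}^\alpha$. Now $\hat u_0=M\mu$ and $\hat u_Y\ge My(1-y)$, so summing and using (S3) yields $\sum_{Y<M}w_Y^\alpha\le A(1+\ell)$. From any state with $Z=0$, the chain therefore reaches $Y=M$ before the ring with probability at least

$$q=\prod_{Y<M}(1+w_Y)^{-1}\ge\kappa e^{-A\ell}.$$

An attempt lasts at most $1/(2M\mu)$ on average. Restarting after each failure gives $T\le(T_1+1/(2M\mu))/q$. The upper bound follows from (S5) and $\Lambda\le e^{A\ell}$. ∎

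**Exponential test functions:** Let $V=e^{-W(Y,Z)}$. For a jump $(Y,Z)\to(Y+i,Z+j)$, put

$$\Delta_j=W(Y,Z+j)-W(Y,Z),\qquad \Delta_{ij}=W(Y+i,Z+j)-W(Y,Z+j).$$

Then $\mathcal LV/V=\Sigma_Z+\Sigma_Y$, where

$$\Sigma_Z=u(e^{-\Delta_1}-1)+d(e^{-\Delta_{-1}}-1),\qquad \Sigma_Y=\sum_{\text{jumps with }i\ne0}(\text{rate})\,e^{-\Delta_j}(e^{-\Delta_{ij}}-1). \tag{S6}$$

We write $\theta_0(z)=\log[\varphi(G)/\varphi(-G)]$ and $\theta_0^+=\max\{\theta_0,0\}$, so that $\lambda=1-e^{-\theta_0^+}$.

**Upper bound on the excursion probability:**

**Lemma 3.** *For every $\eta>0$, large $M$ and small $\mu$, we have $Mp\le Ae^{-(I-3\eta)N}$.*

*Proof.* If $I=0$, or if $N$ is below a fixed constant, this follows from (S5). We may thus assume that $z_*<z_0$ and that $N$ is large.

Fix $z_*<a<a'<b<z_0$ and $0<\chi<1$. On $(z_*,z_0)$, define $\theta$ and $J$ by

$$\theta=\chi\theta_0,\qquad J'=\chi\sqrt{\frac{1-e^{-\theta}}{z(1-z)}}.$$

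Choose $a$ near $z_*$, $a'$ near $z_0$ and $\chi$ near $1$, so that $J(a')-J(a)\ge I-\eta$. For a small $\delta>0$, let

$$W=N[J(z)+\theta(z)\psi(v)],\qquad v=\frac YN=\frac y\varepsilon,\qquad \psi(v)=\frac{\delta v}{\delta+v}.$$

For $v\ge0$, the function $\psi$ satisfies

$$0\le\psi\le\delta,\qquad 0<\psi'\le1,\qquad v^2\psi'\le\delta^2,\qquad |\psi''|\le2\psi'/\delta.$$

We claim that $\mathcal LV\le0$ on the strip $a\le z\le b$, for every number of defectors. Below, $o(1)$ tends to zero uniformly on the strip as $\varepsilon\to0$ and $N\to\infty$, with $\delta$ fixed.

Put $m=J'+\theta'\psi$. For small $\delta$, $m$ is bounded below by a positive constant on the strip. So is $zH$, by (C3). We have $\Delta_{\pm1}=\pm\varepsilon m+O(\varepsilon^2/N)$. Expanding $\Sigma_Z$ to second order and using (S1),

$$\frac{\Sigma_Z}{M\mu}=z(1-z)m^2-vzHm+O(\varepsilon v)+o(1)\le z(1-z)m^2-\kappa v+o(1).$$

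Next, $\Delta_{ij}=i\theta\psi'+O(\psi'/N)$, so that

$$e^{-\Delta_j}(e^{-\Delta_{ij}}-1)=e^{-i\theta\psi'}-1+o(1)\psi'.$$

By (S2),

$$\Sigma_Y\le-(1-e^{-\theta\psi'})\Big\{M\mu+Y\big[\varphi(G)-\varphi(-G)e^{\theta\psi'}\big]\Big\}+A_1Yy\psi'+o(1)(M\mu+Y\psi'),$$

where $A_1$ does not depend on $\delta$. The square bracket is at least $\kappa$, because $\theta\psi'\le\chi\theta_0$. Also $1-e^{-\theta\psi'}\ge\kappa\psi'$. Finally, $Y/(M\mu)=v/\varepsilon$ and $Yy\psi'/(M\mu)=v^2\psi'\le\delta^2$. Adding the two parts gives

$$\frac{\mathcal LV}{M\mu V}\le\big[z(1-z)m^2+A_1\delta^2-(1-e^{-\theta})\big]+\big[e^{-\theta\psi'}-e^{-\theta}\big]-\kappa v-\frac{\kappa v\psi'}{\varepsilon}+o(1). \tag{S7}$$

As $\delta\to0$, the first bracket tends uniformly to $-(1-\chi^2)(1-e^{-\theta})$. Fix $\delta$ so that this bracket is at most $-2\kappa_1$ for some $\kappa_1>0$, and so that $\delta\max\theta\le\eta$ on the strip.

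The second bracket lies in $[0,1]$. It is at most $\kappa_1$ for $v\le v_0$, for some $v_0>0$. For $v\ge1/\kappa$, it is cancelled by $-\kappa v$. For $v_0\le v\le1/\kappa$, it is cancelled by $-\kappa v\psi'/\varepsilon$ once $\varepsilon$ is small. This proves the claim.

Put $L=\lceil aM\rceil$, $L'=\lfloor a'M\rfloor$ and $L''=\lfloor bM\rfloor$. Since $0\le W-NJ\le\eta N$, optional stopping shows that, from any state with $Z=L'$, the probability of reaching $L$ before $L''$ is at most

$$\pi=Ae^{-(I-2\eta)N}.$$

Let $\pi'$ be the largest probability, over states with $Z=L'$, of reaching $L$ before $M$. From $L''$, the population reaches $M$ before $L'$ with probability at least $\kappa/\Lambda$, by Lemma 1(a). Thus $\pi'\le\pi+(1-\kappa/\Lambda)\pi'$, and so $\pi'\le A\Lambda\pi$.

By Lemma 1(a) again, an excursion reaches $L'$ with probability at most $A\Lambda/M$. Hence $Mp\le A\Lambda^2\pi$. For small $\mu$, we have $\Lambda^2\le e^{\eta N}$. ∎

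**Lower bound on the excursion probability:**

**Lemma 4.** *For every $\eta>0$, large $M$ and small $\mu$, we have $Mp\ge\kappa e^{-(I+3\eta)N}$.*

*Proof.* In this proof only, redefine $\varepsilon=\max\{\sqrt\mu,N_0/M\}$ and $N=M\varepsilon$, with $N_0$ a large constant. This raises $N$ by at most $N_0$, which affects only $\kappa$. We now have $N\ge N_0$ and $\mu\le\varepsilon^2$. Put $B=\sqrt{32/\kappa_0}$ and $h=B\varepsilon\sqrt M$.

We will use the identity

$$f(k+1)+f(k-1)-2f(k)=\int_{-1}^1(1-|t|)f''(k+t)\,dt\qquad(k\ge1) \tag{S8}$$

for the convex functions $f(t)=te^{h\sqrt t}$ and $f(t)=e^{-h\sqrt t}$. Both satisfy $f''(t)\ge h^2f(t)/(4t)$. Keeping only $t\in[0,1]$ in the first case and $t\in[-1,0]$ in the second, we find that the left side of (S8) is at least $h^2f(k)/(8k)$.

Fix $\delta>0$ so small that $B\sqrt{2\delta}\le\eta$, $\delta<\min\{1/8,(1-z_*)/2\}$, and $\delta<z_*$ if $z_*>0$. We will reduce it further in step 2.

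*Step 1: leaving the vertex.* With probability $\nu_C/(1+\nu_C)$, the first mutant is a cooperator. Until the next mutation, $X$ moves in each direction at rate $X(1-x)$. For $f(X)=Xe^{h\sqrt X}$ and $0<x\le1/2$, these moves contribute at least $h^2f/16\ge2M\varepsilon^2f$ to the generator. Thus $f(X)$, set to zero at the next mutation, is a submartingale.

It follows that $X$ reaches $X_1=\lceil\delta M\rceil$, before reaching $0$ and before any mutation, with probability at least

$$f(1)/f(X_1)\ge M^{-1}e^{-B\sqrt{2\delta}N}\ge M^{-1}e^{-\eta N}.$$

*Step 2: crossing the edge.* Let $\Theta\ge1+\max\theta_0$ be a large constant, independent of $\delta$. Choose a smooth function $\theta\ge\theta_0^++\delta$ on $[0,1]$, with $\theta=\Theta$ on $[0,2\delta]$ and $\theta\le\theta_0^++2\delta$ on $[3\delta,1]$.

Choose an increasing function $J$, smooth on $(0,1)$, that equals $B\sqrt z$ on $[0,2\delta]$ and satisfies

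$$z(1-z)J'^2\ge1-e^{-\theta}+\delta,$$

with equality on $[3\delta,1)$. By interpolating between the two formulas for $J'$ on $[2\delta,3\delta]$, we can keep $J'\le B/\sqrt z$ there. Put $\zeta=\max\{0,z_*-\delta\}$. For small $\delta$, these choices give $J(1-\delta)-J(\zeta)\le I+\eta$.

Let $W=NJ(z)+\theta(z)Y$. We claim that there is $y_0\in(0,1/4]$ such that $\mathcal LV\ge0$ whenever $Z\ge1$, $z\le1-\delta/2$ and $y\le y_0$.

First let $\delta\le z\le1-\delta/2$. Here

$$\Delta_{\pm1}=\pm(\varepsilon J'+\theta'y)+O((\varepsilon+y)/M),\qquad \Delta_{ij}=i\theta+O(1/M).$$

By (S1), (S2) and (S6),

$$\frac{\mathcal LV}V\ge M\varepsilon^2\big[z(1-z)J'^2-(1-e^{-\theta})\big]+Y(1-e^{-\theta})\big[\varphi(-G)e^\theta-\varphi(G)\big]-A(M\varepsilon^2+Y)\Big(\varepsilon+y+\frac1N\Big).$$

The coefficients of $M\varepsilon^2$ and $Y$ in the first two terms are bounded below by positive constants. The claim follows for small $y_0$, $\varepsilon$ and $1/N_0$.

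Now let $z\le\delta$. Then $x\ge1/2$, and $V=e^{-h\sqrt Z-\Theta Y}$ at the current state and its neighbours. Each jump contributes at least minus its rate to $\mathcal LV/V$. We group the jumps as follows, with constants independent of $\Theta$ and $\delta$.

- Mutations contribute at least $-2M\varepsilon^2$.
- The imitations C→E and E→C have rates at least $\kappa_0Z/2$, and these rates differ by $O(Y)$, by (C1). By (S8), they contribute at least $\kappa_0h^2/16-AY=2M\varepsilon^2-AY$.
- The imitations C→D, E→D and D→E contribute at least $-AY$.
- The imitation D→C contributes at least $\kappa_0Y(e^\Theta-1)/2$.

The sum is nonnegative for large $\Theta$, which proves the claim.

Start from the state reached in step 1, where $Y=0$ and $V\ge V_0:=e^{-NJ(1-\delta)}$. Stop when $Z=\lfloor\zeta M\rfloor$, or $z\ge1-\delta/2$, or $y\ge y_0$. At these three exits, $V$ is at most

$$Ae^{-NJ(\zeta)},\qquad e^{-NJ(1-\delta/2)},\qquad e^{-\delta y_0M},$$

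respectively. The last two bounds are each at most $V_0/4$ when $N_0$ is large and $\varepsilon$ is small. By optional stopping, the first exit has probability at least $\kappa e^{-(I+\eta)N}$.

*Step 3: losing the remaining sanctioners.* If $z_*=0$, we have already reached $Z=0$. Otherwise, Lemma 1(b) with $L=\lfloor Mz_*\rfloor$ takes the population to $Z=0$ with probability at least $\kappa/\Lambda\ge\kappa e^{-\eta N}$.

None of the three steps visits $Z=M$, so multiplying their probabilities proves the lemma. ∎

**Proof of Theorem 1:** Insert Lemmas 3 and 4 into Lemma 2. For small $\mu$, we have $e^{A\ell}\le e^{\eta N}$. Also $M\log M\le N^2/\mu\le Ae^{\eta N}/\mu$. Since $\eta$ is arbitrary, (2.4) follows. ∎

**Proof of Theorem 2:** While $z\ge z_0$, cooperators earn at least as much as both defectors and punishers. The argument for (S4), applied to $X$, shows that for $X\ge1$ its falling rate is then at most $\rho_X$ times its rising rate. Define

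$$f(0)=0,\qquad f(1)=1,\qquad f(k+1)-f(k)=\rho_k[f(k)-f(k-1)].$$

Then $f\le\Lambda M$, and $f(X)$ is a submartingale until $X=0$ or $z<z_0$. Starting from one mutant cooperator, the population therefore reaches $z<z_0$ before $X=0$ with probability at least $1/(\Lambda M)$.

Since $z_0<z_*$, Lemma 1(b) then gives $Z=0$ with probability at least $\kappa/\Lambda$. Thus $Mp\ge\kappa/\Lambda^2$, and Lemma 2 yields (2.5). ∎

**Proof of Theorem 3:** Condition (C1) is immediate. A lone defector escapes exclusion with probability $(1-\bar\beta z)^{n-1}$, so $G(z)=G_1(\bar\beta z)$.

Let $Q(y,z)$ be the expected fraction of the pot taken by a specified coplayer of an excluder, given that this coplayer defects. Then

$$P_E=c(r-1)-\bar\gamma(n-1)y-rc(n-1)yQ.$$

The whole pot is always distributed, so $\bar P=c(r-1)(1-y)-\bar\gamma(n-1)yz$. Subtracting gives

$$H=2s\big[c(r-1)-\bar\gamma(n-1)(1-z)-rc(n-1)Q(y,z)\big]. \tag{S9}$$

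For $\bar\beta=1$, we have $Q=0$. Conditions (C2) and (C3) then hold with the stated $z_0$ and $z_*$, and $z_*<z_0$ is equivalent to $\bar\gamma<\bar\gamma_0/(1-\bar z)$. This proves (i).

For (ii), change one of the other group members from a cooperator to a defector. This leaves the specified defector's chance of staying unchanged, and can only reduce the number who share the pot. Hence $Q$ is nondecreasing in $y$ at fixed $z$, and

$$H(y,z)\ge H(1-z,z)=2s(P_E-P_D)\big|_{x=0}>0.$$

So (C3) holds with $z_*=0$. Dominance at $z=1$ gives $G(1)<0$, so (C2) holds with $z_0=\bar z/\bar\beta<1$. Substituting $t=\bar\beta z$ in (2.3) gives (2.6).

The integrand of (2.6) is strictly decreasing in $\bar\beta$, and $\bar\beta-t\le\bar\beta(1-t)$ gives $I(\bar\beta)\ge I(1)/\sqrt{\bar\beta}$. Finally, $G_1(z)=c-rc[1-(n-1)(1-z)^{n-1}/n]$ is strictly decreasing in $r$, and hence so is $I$. ∎

For the example with $n=5$ and $\bar\beta=1/2$, consider the edge $x=0$. The specified defector's expected share is $49/320$ if the group has no second excluder, and at most $1/12$ otherwise. The bracket in (S9) is thus at least $2-0.12-12\cdot49/320>0$, so excluders dominate.
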